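\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}

\title{Phase Retrieval with Background Information:\\ The Sharp Size of the Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known background can remove all ambiguities of Fourier phase retrieval (PR). Yuan, Yang, Leng and Wang showed that a random background of width $k\ge(\sqrt6-1)n\approx1.45n$ makes every real $n\times n$ image recoverable from the intensities of an $(n+k)\times(n+k)$ discrete Fourier transform.

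In this paper we find the exact threshold. In every dimension $d\ge2$, for real and for complex data, almost every background of width $k\ge n$ determines all signals of side $n$, and no background of width $k<n$ does. We also treat unequal widths $k_1\ge k_2$. For $n\times n$ images with $n\ge3$, a random background determines all images with probability one if $k_1+2k_2\ge3n-1$, and with probability zero otherwise. For rectangular images the threshold is located to within two rows of pixels. Stability and robustness on bounded sets follow down to the threshold.
\end{abstract}

\section{Introduction}

In diffraction imaging the detector records the modulus of a Fourier transform, and the phase is lost. One remedy is to surround the sample with a known pattern. Since this pattern uses up both field of view and detector pixels, it is natural to ask how small it can be.

\subsection{Problem formulation}

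Let $\K$ be $\R$ or $\C$. For $i=1,\dots,d$ fix integers $n_i\ge1$ and $k_i\ge0$, and put $m_i=n_i+k_i$. An unknown sample $\X\in\K^{n_1\times\cdots\times n_d}$ occupies a known box $\Omega$ in an $m_1\times\cdots\times m_d$ array, and is extended by zero. The background $\Y\in\K^{m_1\times\cdots\times m_d}$ is known and vanishes on $\Omega$. With $\mathcal F$ the discrete Fourier transform of the array, the problem is
\begin{equation}\label{model}
\text{Find }\X\qquad\text{s.t.}\qquad \Phi_{\Y}(\X):=|\mathcal F(\X+\Y)|^2=\mathbf I .
\end{equation}
Circular shifts preserve the intensities, so we may assume $\Omega=\prod_i\{0,\dots,n_i-1\}$.

We call $\Y$ \emph{determining} if $\Phi_\Y$ is injective. In that case the one background recovers every sample exactly, with no ambiguity of phase, shift or reflection. A \emph{random background} is one whose entries outside $\Omega$ have a joint density with respect to Lebesgue measure, for instance i.i.d.\ Gaussian entries in $\K$.

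\subsection{Previous works}

Without a background, 1-D Fourier PR has exponentially many solutions in general \cite{Hof}. For $d\ge2$ and $m_i\ge2n_i-1$, almost every signal is determined up to trivial ambiguities \cite{Hayes}, but not every signal is. In holography, a known reference reduces the problem to a linear one, provided that the data are oversampled \cite{BSLLC} or the reference is well separated from the sample \cite{NS,HNS}. Novikov and Xu \cite{NX} recently constructed particular backgrounds for which uniqueness fails when the separation is too small.

Model \eqref{model} is due to Yuan and Wang \cite{YW}. For real 1-D signals they proved that a Gaussian background is determining when $k\ge3n-2$. The work closest to ours is that of Yuan, Yang, Leng and Wang \cite{YYLW}. Their main theorem and its $d$-dimensional extension give, for real data, the sufficient condition
\begin{equation}\label{old}
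\prod_{i=1}^d m_i\ \ge\ 2\prod_{i=1}^d n_i+\prod_{i=1}^d(2n_i-1).
\end{equation}
For large cubic samples and equal widths this asks for $k\approx((2^d+2)^{1/d}-1)n$, which is $1.45n$ when $d=2$. Both papers keep only those entries of the autocorrelation that are affine in $\X$. The coefficient matrix depends on $\Y$ alone, so the conclusion holds for all samples at once. Neither paper proves a necessary condition for \eqref{model}.

Smaller counts are known when the linear part of the measurement is generic. Gao, Sun, Wang and Xu \cite{GSWX} proved that $4N-1$ generic affine intensities determine every vector of $\C^N$. Bendory, Dym, Edidin and Suresh \cite{BDES1,BDES2} proved that a power spectrum of length at least $4N$ determines every point of a generic affine image of an $N$-dimensional real semi-algebraic set; see also \cite{ES}. These theorems do not apply to \eqref{model}, where the subspace is fixed and only its translation is generic. Remark \ref{rem:count} shows that their conclusion can in fact fail here.

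\subsection{Works in this paper}

We replace \eqref{old} by sharp conditions, valid for both $\K=\R$ and $\K=\C$.
\begin{itemize}
\item Firstly, let $d=2$ and $k_1/n_1\ge k_2/n_2$. We prove that a random background is almost surely determining if
\[
\frac{k_1}{n_1}+\frac{2k_2}{n_2}\ge3 .
\]
For square images and equal widths, this lowers the width from $1.45n$ to $n$ and the number of known pixels from about $5n^2$ to $3n^2$.
\item Secondly, we prove a converse. It matches the sufficient condition to within two rows for all rectangles. For square images with $n\ge3$ we obtain an exact zero--one law.
\item Thirdly, for cubic samples and equal widths in any dimension $d\ge2$, we show that a determining background exists if and only if $k\ge n$. In that case almost every background is determining.
\item Last, we deduce stability and robustness on bounded sets.
\end{itemize}

The linear method of \cite{YW,YYLW} cannot reach this threshold. For $d=2$ and $k=n$, only $4n-1$ entries of the autocorrelation are affine in the $n^2$ unknowns. We therefore use the quadratic equations as well. The framework is the dimension count familiar from \cite{BCE,GSWX}. The difficulty specific to \eqref{model} is that the Fourier transform of the difference of two samples may vanish on a large part of the grid, and the measurements there do not separate them. Our main step, Lemma \ref{lem:factor}, controls this loss for every possible zero set.

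Throughout, $|S|$ is the cardinality of a set $S$, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\|\cdot\|_1$ is the sum of the moduli of the entries. Dimensions are real unless written $\dim_\C$. We put $\nu=1$ if $\K=\R$ and $\nu=2$ if $\K=\C$.

\section{Theoretical analysis of the model}

\subsection{Uniqueness of the solution}

We begin with the 2-D case.

\begin{theorem}\label{main}
Consider \eqref{model} with $d=2$, and label the axes so that $k_1/n_1\ge k_2/n_2$. Let $\Y$ be a random background.
\begin{enumerate}
\item[(i)] If $\dfrac{k_1}{n_1}+\dfrac{2k_2}{n_2}\ge3$, then $\Y$ is determining with probability $1$.
\item[(ii)] If $\dfrac{k_1+2}{n_1}+\dfrac{2k_2}{n_2}<3$, then $\Y$ is determining with probability $0$.
\item[(iii)] If $n_1=n_2=n\ge3$, then $\Y$ is determining with probability $1$ when $k_1+2k_2\ge3n-1$, and with probability $0$ otherwise.
\end{enumerate}
\end{theorem}

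\begin{remark}
Part (i) contains Theorem 2.1 of \cite{YYLW} whenever $n_1,n_2\ge2$. Indeed, put $\kappa=k_2/n_2$. If the hypothesis of (i) fails, then
\[
m_1m_2<(4-2\kappa)(1+\kappa)\,n_1n_2\le\tfrac92n_1n_2 .
\]
The right side of \eqref{old} equals $\frac92n_1n_2+\frac16\big((3n_1-4)(3n_2-4)-10\big)$. This is at least $\frac92n_1n_2$ unless $n_1=n_2=2$. In that case \eqref{old} reads $m_1m_2\ge17$, which forces $m_1m_2\ge18=\frac92n_1n_2$.

For the $256\times256$ images used in \cite{YYLW}, condition \eqref{old} requires a common width $k\ge371$. The exact threshold is $256$. Table \ref{tab} gives further comparisons.
\end{remark}

\begin{table}[ht]
\centering
\caption{Background widths that guarantee exact recovery of all samples.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Setting & Sufficient by \eqref{old}, $\K=\R$ & Exact threshold, $\K=\R$ or $\C$\\ \hline
$n\times n$, equal widths & $k\ge(\sqrt6-1)n$ & $k\ge n$\\ \hline
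$n\times n$, $k_1\ge k_2$, $n\ge3$ & $(n+k_1)(n+k_2)\ge6n^2-4n+1$ & $k_1+2k_2\ge3n-1$\\ \hline
cube, equal widths, $d\ge2$ & $k\ge((2^d+2)^{1/d}-1)n$ & $k\ge n$\\ \hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:count}
The number of measurements alone does not decide uniqueness. For $n=100$, the widths $(100,100)$ give $4n^2$ intensities and almost sure uniqueness. The widths $(198,50)$ give $4.47n^2$ intensities and almost sure failure. Also, part (ii) with $n_2=1$ and $k_2=0$ shows that the 1-D bound $k\ge3n-2$ of \cite{YW} is optimal for random backgrounds.

The negative statements say that some two samples have equal intensities. They do not say that a typical sample is ambiguous. So they are consistent with the reconstructions at $k/n=0.6$ reported in \cite{YYLW}.
\end{remark}

The proof needs some preparation. The first three lemmas hold for any $d$.

For $\mathbf b=(b_1,\dots,b_d)$, let $\cP_{\mathbf b}$ be the space of complex polynomials of degree less than $b_i$ in $z_i$ for each $i$. Let $\cP_{\mathbf b}^\K$ consist of those with coefficients in $\K$. We identify an array with the polynomial that has its entries as coefficients, and set
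\[
\cV=\cP^\K_{\mathbf n},\qquad \cA=\cP^\K_{\mathbf m},\qquad
\Gamma_i=\{t\in\C:t^{m_i}=1\},\qquad G=\Gamma_1\times\cdots\times\Gamma_d .
\]
Then $\mathcal F$ is evaluation on $G$, and $\Phi_y(x)=|x+y|^2$ on $G$. This formula makes sense for every $y\in\cA$, and the injectivity of $\Phi_y$ on $\cV$ depends only on $y$ modulo $\cV$. By Fubini's theorem, it therefore suffices to prove each probabilistic statement for Lebesgue almost every $y\in\cA$.

If $\K=\R$, we call a set of roots of unity, or a real function on $G$, \emph{admissible} when it is invariant under $\zeta\mapsto\bar\zeta$. If $\K=\C$, all such sets and functions are called admissible. Each $\Gamma_i$ has admissible subsets of every size $j\le m_i$. For $j<m_i$, take $\lfloor j/2\rfloor$ non-real conjugate pairs, and add the point $1$ if $j$ is odd.

For $u\in\cV$ and $w\in\cA$ define
\[
S(u)=\{\zeta\in G:u(\zeta)\ne0\},\qquad
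(L_uw)(\zeta)=\re\big(\overline{u(\zeta)}\,w(\zeta)\big)\quad(\zeta\in G).
\]
The expression $L_uw$ is real-linear in each of $u$ and $w$. The first assertion below is the usual polarization criterion; compare \cite[Theorem 3.1]{GSWX}.

\begin{lemma}\label{lem:polar}
The map $\Phi_y$ fails to be injective if and only if $L_uy\in L_u\cV$ for some nonzero $u\in\cV$. Moreover, $L_u\cA$ is the space of admissible real functions supported in $S(u)$. In particular, $\dim L_u\cA\ge\frac\nu2|S(u)|$.
\end{lemma}

\begin{proof}
The first assertion follows from the identity
\begin{equation}\label{polar}
\Phi_y(v+u)-\Phi_y(v-u)=4L_u(v+y).
\end{equation}
Every $L_uw$ is admissible and supported in $S(u)$. Conversely, let $\phi$ be such a function. Let $w\in\cP_{\mathbf m}$ take the values $\phi/\bar u$ on $S(u)$ and $0$ on the rest of $G$. Then $L_uw=\phi$. If $\K=\R$, then $w(\bar\zeta)=\overline{w(\zeta)}$ on $G$, so $w$ has real coefficients.
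\end{proof}

\begin{lemma}\label{lem:count}
Let $\Sigma$ be a semi-algebraic set. For each $u\in\Sigma$, let $B_u\subset\cA$ be a subspace of codimension greater than $\dim\Sigma$. If $J=\{(u,y):u\in\Sigma,\ y\in B_u\}$ is semi-algebraic, then $\bigcup_{u\in\Sigma}B_u$ has measure zero in $\cA$.
\end{lemma}

\begin{proof}
We use two standard facts \cite[Sections 2.8 and 9.3]{BCR}. The dimension of a semi-algebraic set is at most the dimension of its projection plus the largest dimension of a fibre. Also, a projection of a semi-algebraic set is semi-algebraic and has no larger dimension. The first fact gives $\dim J<\dim\cA$. By the second, the projection of $J$ to $\cA$ has dimension less than $\dim\cA$, so it is a null set.
\end{proof}

In each use of this lemma, $J$ is defined by polynomial conditions and quantifiers, so it is semi-algebraic by the Tarski--Seidenberg theorem.

The next lemma adapts the complement argument of \cite{BCE} and \cite[Theorem 2.2]{GSWX} to a product grid.

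\begin{lemma}\label{lem:none}
If $k_i<n_i$ for all $i$, then no background is determining.
\end{lemma}

\begin{proof}
Choose admissible sets $R_i\subset\Gamma_i$ with $|R_i|=k_i$, and put $u=\prod_i\prod_{t\in R_i}(z_i-t)$. Then $u$ is a nonzero element of $\cV$, and $S(u)=\prod_i(\Gamma_i\setminus R_i)$ is an $n_1\times\cdots\times n_d$ grid. Given $y$, Lagrange interpolation gives a unique $v\in\cP_{\mathbf n}$ with $v=y$ on $S(u)$. If $\K=\R$, conjugating the coefficients of $v$ gives another interpolant, so $v$ is real. Thus $v\in\cV$ and $L_uy=L_uv$, and Lemma \ref{lem:polar} applies.
\end{proof}

From here until the end of the proof of Theorem \ref{main}, let $d=2$ and write
\[
\Delta=k_1-n_1+1=m_1-(2n_1-1),\qquad e=n_2-k_2 .
\]
To a nonzero $u\in\cV$ we attach the numbers
\[
c(u)=\dim L_u\cA-\dim L_u\cV,\qquad
r(u)=\dim_\C\{h\in\cP_{\mathbf n}:h=0\text{ on }G\setminus S(u)\}.
\]
The first is the codimension of the set of $y$ for which $u$ produces an ambiguity. The second bounds the size of the family of differences that have the same zeros as $u$. Our aim is the inequality $c(u)\ge\nu r(u)$, and we use two lower bounds for $c(u)$.

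The first bound comes from applying the linear equations of \cite{YW} on each line $z_2=t$. Suppose $\Delta\ge1$. Let $\cW$ be the space of real trigonometric polynomials of degree at most $n_1-1$, viewed as functions on $\Gamma_1$. It has dimension $2n_1-1$, hence codimension $\Delta$ in $\R^{\Gamma_1}$. For $\phi:G\to\R$ put
\[
\pi\phi=\big(\phi(\cdot,t)\bmod\cW\big)_{t\in\Gamma_2}.
\]
For an admissible set $T\subset\Gamma_2$, let $Q_T$ be the image under $\pi$ of the admissible functions supported in $\Gamma_1\times T$, and let $\lambda(T)=\dim Q_T$. Finally, for $u\in\cV$ define the admissible set
\[
T(u)=\{t\in\Gamma_2:u(\cdot,t)\not\equiv0\}.
\]

\begin{lemma}\label{lem:lines}
Let $\Delta\ge1$. For every admissible $T\subset\Gamma_2$,
\begin{equation}\label{lambda}
\tfrac\nu2|T|\Delta\ \le\ \lambda(T)\ \le\ \tfrac\nu2\big(|T|\Delta+\min\{2,|T|\}\big).
\end{equation}
For every nonzero $u\in\cV$ we have $\pi L_u\cV=0$ and $\pi L_u\cA=Q_{T(u)}$. In particular, $c(u)\ge\lambda(T(u))$.
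\end{lemma}

\begin{proof}
If $\K=\C$, each $t\in T$ contributes $\Delta$ to $\lambda(T)$. If $\K=\R$, each non-real pair $\{t,\bar t\}$ contributes $\Delta$. A point $t=\pm1$ then contributes the codimension of the cosine polynomials of $\cW$ among the even functions on $\Gamma_1$. This codimension is $\lfloor m_1/2\rfloor+1-n_1=\lceil\Delta/2\rceil$, and \eqref{lambda} follows.

For $v\in\cV$, each function $(L_uv)(\cdot,t)$ lies in $\cW$, so $\pi L_u\cV=0$. The inclusion $\pi L_u\cA\subset Q_{T(u)}$ is clear.

For the reverse inclusion, let $\phi$ be admissible and supported in $\Gamma_1\times T(u)$. For $t\in T(u)$, the polynomial $u(\cdot,t)$ has at most $n_1-1$ zeros in $\Gamma_1$. By trigonometric interpolation, some element of $\cW$ agrees with $\phi(\cdot,t)$ at these zeros. Subtracting it on each such line gives a function $\phi'$ supported in $S(u)$ with $\pi\phi'=\pi\phi$. If $\K=\R$, both $S(u)$ and $\ker\pi$ are invariant under $\zeta\mapsto\bar\zeta$, so we may replace $\phi'$ by $\frac12(\phi'(\zeta)+\phi'(\bar\zeta))$. Now $\phi'\in L_u\cA$ by Lemma \ref{lem:polar}.
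\end{proof}

The second bound uses the two variables together. It rests on the following fact about plane interpolation, which is in the spirit of the classical theorems of Clifford and Cayley--Bacharach \cite{EGH}. Appendix \ref{app} gives an elementary proof.

\begin{lemma}\label{lem:half}
Let $E\subset\C^2$ be finite, and let $U'=\{h\in\cP_{(b_1,b_2)}:h=0\text{ on }E\}$. Suppose that $U'\ne0$ and that the elements of $U'$ have no nonconstant common factor. Then
\[
\dim_\C U'\le b_1b_2-\tfrac12|E| .
\]
\end{lemma}

Each zero of $u$ on the grid costs one measurement. Lemma \ref{lem:half} shows that the zeros which do not come from a common factor are paid for by a drop in $2r(u)$. The other zeros are handled by a symmetry of the common factor, which forces $L_u$ to have a large kernel on $\cV$.

\begin{lemma}\label{lem:factor}
For every nonzero $u\in\cV$ there are integers $0\le a_i\le n_i-1$, $i=1,2$, with the following properties. Put $b_i=n_i-a_i$ and
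\begin{equation}\label{D}
D=(\Delta-1)(k_2+b_2)-e(n_1+b_1)+a_1+a_2+1 .
\end{equation}
\begin{enumerate}
\item[(a)] $r(u)\le b_1b_2$ and $|T(u)|\ge k_2+b_2$.
\item[(b)] If $D\ge0$, then $c(u)\ge\nu r(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S(u)$, $r=r(u)$ and $U=\{h\in\cP_{\mathbf n}:h=0\text{ on }G\setminus S\}$. Let $q$ be the greatest common divisor of the elements of $U$, scaled so that one coefficient equals $1$. If $\K=\R$, then $U$ is stable under conjugation of coefficients, so $q$ is real. Let $a_i$ be the degree of $q$ in $z_i$. Then $U=qU'$, where
\[
U'=\{h\in\cP_{\mathbf b}:h=0\text{ on }E\},\qquad
E=\{\zeta\in G\setminus S:q(\zeta)\ne0\},
\]
and $U'$ satisfies the hypotheses of Lemma \ref{lem:half}.

\textbf{Firstly, we count zeros.} Clearly $r\le b_1b_2$. Suppose $t\in\Gamma_2\setminus T(u)$. Every $h\in U$ then vanishes at $m_1\ge n_1$ points of the line $z_2=t$, so $z_2-t$ divides $q$. There are at most $a_2$ such $t$. Hence $|T(u)|\ge m_2-a_2=k_2+b_2$, which proves (a).

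The polynomial $q(\cdot,t)$ is nonzero for at least $m_2-a_2$ points $t\in\Gamma_2$, and for each of them it has at most $a_1$ roots. The set of points of $G$ where $q\ne0$ is the disjoint union of $S$ and $E$. Therefore
\[
|S|+|E|\ge(m_1-a_1)(m_2-a_2).
\]
Lemma \ref{lem:half} gives $|E|\le2b_1b_2-2r$, and so
\begin{equation}\label{support}
|S|\ \ge\ 2r+(m_1-a_1)(m_2-a_2)-2b_1b_2 .
\end{equation}

\textbf{Secondly, we show that $q$ is self-reciprocal.} For $h\in\cP_{(s_1,s_2)}$ let
\[
\mathcal R_{(s_1,s_2)}h=z_1^{s_1-1}z_2^{s_2-1}\,h^{\mathrm c}(1/z_1,1/z_2),
\]
where $h^{\mathrm c}$ is $h$ with conjugated coefficients. This is a norm-preserving antilinear involution of $\cP_{(s_1,s_2)}$. Its value at $\zeta\in G$ is $\zeta_1^{s_1-1}\zeta_2^{s_2-1}\overline{h(\zeta)}$. Hence $\mathcal R_{\mathbf n}U=U$.

Write $p^*=\mathcal R_{(a_1+1,a_2+1)}p$. For $h\in U'$ we have $\mathcal R_{\mathbf n}(qh)=q^*\,\mathcal R_{\mathbf b}h$. So $q^*$ divides every element of $U$, and therefore divides $q$. Next, dividing a nonzero element of $U$ by its largest monomial factor gives another element of $U$. Thus neither $z_1$ nor $z_2$ divides $q$, which means that $q^*$ has degree exactly $a_i$ in $z_i$. It follows that $q^*=\gamma q$ for some $\gamma\in\K$ with $|\gamma|=1$.

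\textbf{Thirdly, we exhibit a kernel.} Put $\alpha=(a_1+1)(a_2+1)$ and
\[
\mathcal N=\{p\in\cP^\K_{(a_1+1,a_2+1)}:p^*=-\gamma p\}.
\]
If $\K=\C$, then $\mathcal N$ is the fixed space of the antilinear involution $p\mapsto-\bar\gamma p^*$, so $\dim\mathcal N=\alpha$. If $\K=\R$, then $\gamma=\pm1$, and $*$ exchanges the $\alpha$ monomials in pairs, fixing at most one. So $\dim\mathcal N\ge(\alpha-1)/2$.

For $p\in\mathcal N$ we have, on $G$,
\[
2\re(\bar qp)=z_1^{-a_1}z_2^{-a_2}(q^*p+qp^*)=0 .
\]
Write $u=qf$ with $0\ne f\in\cP^\K_{\mathbf b}$. Then $pf\in\cV$ and $L_u(pf)=|f|^2\re(\bar qp)=0$. Since $p\mapsto pf$ is injective,
\begin{equation}\label{rank}
\dim L_u\cV\le\nu n_1n_2-\dim\mathcal N .
\end{equation}

\textbf{Finally, we combine the estimates.} Substituting $m_1=2n_1+\Delta-1$ and $m_2=2n_2-e$ and expanding gives
\[
(m_1-a_1)(m_2-a_2)-2b_1b_2-2n_1n_2+\alpha=D .
\]
So \eqref{support} says that $|S|-2n_1n_2+\alpha\ge2r+D$. By Lemma \ref{lem:polar} and \eqref{rank},
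\[
c(u)\ge2r+D\quad\text{if }\K=\C,\qquad\qquad
c(u)\ge r+\tfrac12(D-1)\quad\text{if }\K=\R .
\]
Since $c(u)$ and $r$ are integers, (b) follows in both cases.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Sufficiency.} Assume the hypothesis of (i), or assume $n_1=n_2=n$ and $k_1+2k_2\ge3n-1$. Since $k_1/n_1\ge k_2/n_2$, either assumption gives $k_1\ge n_1$, that is, $\Delta\ge1$.

Put $\sigma=n_2\Delta-2n_1e$. If $e\ge1$, then
\begin{equation}\label{arith}
\Delta\ge2,\qquad\sigma\ge0,\qquad\sigma+\Delta\ge e+1 .
\end{equation}
Indeed, the hypothesis of (i) reads $n_2(\Delta-1)\ge2n_1e$, which gives $\Delta\ge2$ and $\sigma\ge n_2\ge e$. The hypothesis for squares reads $\Delta\ge2e$, which gives $\sigma\ge0$ and $\Delta\ge e+1\ge2$.

We claim that
\begin{equation}\label{key}
c(u)\ge\nu r(u)\qquad\text{for every nonzero }u\in\cV .
\end{equation}
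Take $a_i$, $b_i$ and $D$ from Lemma \ref{lem:factor}. There are three cases.

\emph{Case 1: $e\le0$.} Then $D\ge1$ by \eqref{D}, and Lemma \ref{lem:factor}(b) applies.

\emph{Case 2: $e\ge1$ and $b_2=e+j$ with $j\ge1$.} Here $k_2+b_2=n_2+j$ and $a_2=n_2-e-j$. Using $b_1\le n_1$, $a_1\ge0$ and \eqref{arith}, we get
\begin{align*}
D&\ge(\Delta-1)(n_2+j)-2n_1e+(n_2-e-j)+1\\
&=\sigma+(\Delta-2)j-e+1\ \ge\ \sigma+\Delta-e-1\ \ge\ 0 .
\end{align*}
Again Lemma \ref{lem:factor}(b) applies.

\emph{Case 3: $e\ge1$ and $b_2\le e$.} Here $(k_2+b_2)/b_2\ge(k_2+e)/e=n_2/e$. Lemma \ref{lem:lines}, Lemma \ref{lem:factor}(a) and $\sigma\ge0$ give
\[
c(u)\ge\frac\nu2(k_2+b_2)\Delta\ge\frac\nu2\cdot\frac{b_2n_2\Delta}{e}\ge\nu n_1b_2\ge\nu r(u).
\]
This proves \eqref{key}.

Now fix $S\subset G$, and let $\Sigma_S$ be the set of unit vectors $u\in\cV$ with $S(u)=S$. Suppose that it is nonempty. On $\Sigma_S$ the number $r(u)$ has a constant value $r$. The set $\Sigma_S$ lies in the unit sphere of $\{h\in\cV:h=0\text{ on }G\setminus S\}$, a space of dimension at most $\nu r$. Hence $\dim\Sigma_S\le\nu r-1$.

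For $u\in\Sigma_S$, the subspace $B_u=\{y\in\cA:L_uy\in L_u\cV\}$ has codimension $c(u)\ge\nu r$. By Lemma \ref{lem:count}, the union of these subspaces is a null set. There are finitely many sets $S$, so Lemma \ref{lem:polar} shows that $\Phi_y$ is injective for almost every $y$.

\medskip
\textbf{Necessity.} Assume the hypothesis of (ii), or assume $n_1=n_2=n\ge3$ and $k_1+2k_2\le3n-2$. Either assumption gives $e\ge1$. If $k_1<n_1$, Lemma \ref{lem:none} finishes the proof, so let $\Delta\ge1$. The two assumptions read $n_2(\Delta+1)<2n_1e$ and $\Delta\le2e-1$ respectively. In both cases
\begin{equation}\label{few}
n_2\Delta+\min\{2,n_2\}<2n_1e .
\end{equation}
We shall find an ambiguity supported on at most $n_2$ lines $z_2=t$. On so few lines, the restrictions of a sample can be prescribed independently.

\emph{Choice of the lines.} For admissible $T\subset\Gamma_2$ let $\cV_T=\{u\in\cV:T(u)\subset T\}$. This is the space of multiples in $\cV$ of
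\[
u_T=\prod_{t\in\Gamma_2\setminus T}(z_2-t)\in\K[z_2].
\]
Choose an admissible $T_0$ with $|T_0|=n_2$. Then $u_{T_0}$ has degree $k_2$, so $\dim\cV_{T_0}=\nu n_1e$. By \eqref{lambda} and \eqref{few}, this exceeds $\lambda(T_0)$.

Let $T$ be a minimal admissible subset of $T_0$ with $\dim\cV_T>\lambda(T)$. Then $\cV_T\ne0$, so $T\ne\emptyset$ and $u_T\in\cV_T$. Fix a real subspace $H\subset\cV_T$ of dimension $\lambda(T)+1$ that contains $u_T$. For every $y\in\cA$, the real-linear map $u\mapsto\pi L_uy$ sends $H$ into $Q_T$. Comparing dimensions, we find that
\begin{equation}\label{kernel}
\pi L_uy=0\quad\text{for some unit vector }u\in H .
\end{equation}

\emph{Removal of degenerate solutions.} Call $u\in H$ \emph{regular} if, for every $t\in T$, the map
\[
\{p\in\C[z_1]:\deg p<n_1\}\longrightarrow\cW,\qquad p\longmapsto\re\big(\overline{u(\cdot,t)}\,p\big)
\]
is onto. Let $M_t(u)$ be the matrix of this map in fixed real bases. The irregular vectors are the zeros of the homogeneous polynomial $\prod_{t\in T}\det\big(M_t(u)M_t(u)^{\mathrm T}\big)$ on $H$. The vector $u_T$ is regular, because $u_T(\cdot,t)$ is a nonzero constant for each $t\in T$. So the irregular unit vectors form a semi-algebraic set of dimension at most $\dim H-2=\lambda(T)-1$.

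Split this set according to the value $T'=T(u)\subset T$. The piece with $T'=T$ has dimension less than $\lambda(T)$. A piece with $T'\ne T$ lies in the unit sphere of $\cV_{T'}$, so its dimension is less than $\lambda(T')$ by the minimality of $T$. On each piece, the subspace $\{y\in\cA:\pi L_uy=0\}$ has codimension $\lambda(T')$ by Lemma \ref{lem:lines}. Lemma \ref{lem:count} now shows that, for almost every $y$, the vector $u$ in \eqref{kernel} is regular.

\emph{Construction of the ambiguity.} Fix such $y$ and $u$. For each $t\in T$ we have $(L_uy)(\cdot,t)\in\cW$. By regularity there is a polynomial $p_t$ of degree less than $n_1$ with
\[
\re\big(\overline{u(\cdot,t)}\,p_t\big)=(L_uy)(\cdot,t)\quad\text{on }\Gamma_1 .
\]
Since $|T|\le n_2$, interpolation in $z_2$ gives $v\in\cP_{\mathbf n}$ with $v(\cdot,t)=p_t$ for all $t\in T$. Then $\re(\bar uv)=L_uy$ on all of $G$, because both sides vanish on the remaining lines.

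If $\K=\R$, let $v^{\mathrm c}$ be $v$ with conjugated coefficients. Then
\[
\re(\bar uv^{\mathrm c})(\zeta)=\re(\bar uv)(\bar\zeta)=(L_uy)(\bar\zeta)=(L_uy)(\zeta),
\]
so we may replace $v$ by the real polynomial $(v+v^{\mathrm c})/2$. In both cases $L_uy\in L_u\cV$. By Lemma \ref{lem:polar}, $\Phi_y$ is not injective.
\end{proof}

We turn to higher dimensions. The complex case of Theorem \ref{main} is needed here even for real samples.

\begin{theorem}\label{high}
Consider \eqref{model} with $d\ge2$, and label the axes so that $k_1/n_1\ge k_2/n_2\ge\cdots\ge k_d/n_d$.
\begin{enumerate}
\item[(i)] If $k_1/n_1+2k_2/n_2\ge3$, then a random background is determining with probability $1$.
\item[(ii)] If $k_1<n_1$, then no background is determining.
\end{enumerate}
In particular, when $n_i\equiv n$ and $k_i\equiv k$, a determining background exists if and only if $k\ge n$, and then almost every background is determining.
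\end{theorem}

\begin{proof}
Part (ii) is Lemma \ref{lem:none}. In (i) we may assume $d\ge3$. Fix $\xi=(\xi_3,\dots,\xi_d)\in\Gamma_3\times\cdots\times\Gamma_d$. Put $\K_\xi=\R$ if $\K=\R$ and all $\xi_i$ are real, and $\K_\xi=\C$ otherwise.

The real-linear map $y\mapsto y(\cdot,\cdot,\xi)$ sends $\cV$ into $\cP^{\K_\xi}_{(n_1,n_2)}$, and it sends $\cA$ onto $\cP^{\K_\xi}_{(m_1,m_2)}$. Surjectivity is clear when $\K_\xi=\K$. Otherwise some $\xi_i$ is not real, and the polynomials $y_0(z_1,z_2)+z_iy_1(z_1,z_2)$ with real $y_0,y_1$ already give the whole image.

The preimage of a null set under a linear surjection is null, and there are finitely many $\xi$. So by Theorem \ref{main}(i), for almost every $y$, each $y(\cdot,\cdot,\xi)$ is determining for the 2-D problem over $\K_\xi$. For such $y$, the equality $\Phi_y(x)=\Phi_y(x')$ gives $x(\cdot,\cdot,\xi)=x'(\cdot,\cdot,\xi)$ for all $\xi$. Thus $x=x'$ on $G$, and hence $x=x'$.
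\end{proof}

\begin{remark}
The choice $k_1=n_1$, $k_2=n_2$, $k_3=\cdots=k_d=0$ gives four intensities per unknown entry in every dimension. By contrast, a cube with equal widths $k=n-1$ gives $(2n-1)^d$ intensities, nearly $2^d$ per entry for large $n$, and no background is determining.
\end{remark}

\subsection{Stability and robustness of the solution}

Injective affine intensity maps are bi-Lipschitz on compact sets \cite{GSWX}. The next statement is a consequence of this principle, and we include the short argument. It applies almost surely under each sufficient condition above.

\begin{corollary}
Let $\Y$ be determining, let $R>0$, and put $M=m_1\cdots m_d$. There is a constant $C=C(\Y,R)$ such that
\begin{equation}\label{stable}
\|\X_1-\X_2\|_{\mathrm F}\le C\,\|\Phi_\Y(\X_1)-\Phi_\Y(\X_2)\|_1
\qquad\text{whenever }\|\X_1\|_{\mathrm F},\|\X_2\|_{\mathrm F}\le R .
\end{equation}
Suppose further that $\|\X\|_{\mathrm F}\le R$, and that we are given $\tilde{\mathbf I}=\Phi_\Y(\X)+\varepsilon_1$ and $\tilde\Y=\Y+\varepsilon_2$. Let $\X^*$ minimize $\|\Phi_{\tilde\Y}(\X')-\tilde{\mathbf I}\|_1$ over $\|\X'\|_{\mathrm F}\le R$. Then
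\[
\|\X^*-\X\|_{\mathrm F}\le2C\big(\|\varepsilon_1\|_1+\omega\big),\qquad
\omega=M\|\varepsilon_2\|_{\mathrm F}\big(2R+\|\Y\|_{\mathrm F}+\|\tilde\Y\|_{\mathrm F}\big).
\]
\end{corollary}

\begin{proof}
Let $\eta$ be the minimum of $\|L_u(v+y)\|_1$ over $u,v\in\cV$ with $\|u\|_{\mathrm F}=1$ and $\|v\|_{\mathrm F}\le R$. By \eqref{polar}, injectivity and compactness, $\eta>0$. Applying \eqref{polar} with $u=(x_1-x_2)/2$ and $v=(x_1+x_2)/2$ gives \eqref{stable} with $C=1/(2\eta)$.

The Cauchy--Schwarz inequality and Parseval's identity give $\|\Phi_{\tilde\Y}(\X')-\Phi_\Y(\X')\|_1\le\omega$ on the ball. So the objective is at most $\|\varepsilon_1\|_1+\omega$ at $\X$, and therefore also at $\X^*$. The triangle inequality yields $\|\Phi_\Y(\X^*)-\Phi_\Y(\X)\|_1\le2(\|\varepsilon_1\|_1+\omega)$, and \eqref{stable} completes the proof.
\end{proof}

\section{Conclusion}

For cubic samples and equal widths in every dimension $d\ge2$, exact recovery of all samples requires a background as wide as the sample, and a random background of that width suffices. In two dimensions, the trade-off between the two widths is determined exactly for square images with $n\ge3$, and to within two rows for all rectangles.

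Some questions remain. For $d\ge3$ and unequal ratios, Theorem \ref{high} does not decide the range where $k_1\ge n_1$ and $k_1/n_1+2k_2/n_2<3$. The constant in \eqref{stable} is not explicit. Finally, unlike the linear argument available under \eqref{old}, our proof does not provide an efficient reconstruction method at the threshold.

\begin{thebibliography}{99}

\bibitem{Hof} E.~M. Hofstetter, Construction of time-limited functions with specified autocorrelation functions, \emph{IEEE Trans. Inform. Theory} 10 (1964), 119--126.

\bibitem{Hayes} M.~H. Hayes, The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform, \emph{IEEE Trans. Acoust. Speech Signal Process.} 30 (1982), 140--154.

\bibitem{BSLLC} D.~A. Barmherzig, J.~Sun, T.~J. Lane, P.-N. Li and E.~J. Cand\`es, Holographic phase retrieval and reference design, arXiv:1901.06453, 2019.

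\bibitem{NS} R.~G. Novikov and V.~N. Sivkin, Phaseless inverse scattering with background information, \emph{Inverse Problems} 37 (2021), 055011.

\bibitem{HNS} T.~Hohage, R.~G. Novikov and V.~N. Sivkin, Phase retrieval and phaseless inverse scattering with background information, \emph{Inverse Problems} 40 (2024), 105007.

\bibitem{NX} R.~G. Novikov and T.~Xu, On phase retrieval for continuous and discrete Fourier transforms, arXiv:2604.25662, 2026.

\bibitem{YW} Z.~Yuan and H.~Wang, Phase retrieval with background information, \emph{Inverse Problems} 35 (2019), 054003; arXiv:1802.01256.

\bibitem{YYLW} Z.~Yuan, H.~Yang, N.~Leng and H.~Wang, Phase retrieval with background information: decreased references and efficient methods, arXiv:2308.08328, 2023.

\bibitem{GSWX} B.~Gao, Q.~Sun, Y.~Wang and Z.~Xu, Phase retrieval from the magnitudes of affine linear measurements, \emph{Adv. in Appl. Math.} 93 (2018), 121--141; arXiv:1608.06117.

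\bibitem{BDES1} T.~Bendory, N.~Dym, D.~Edidin and A.~Suresh, Phase retrieval with semi-algebraic and ReLU neural network priors, arXiv:2311.08833, 2023.

\bibitem{BDES2} T.~Bendory, N.~Dym, D.~Edidin and A.~Suresh, A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM, arXiv:2405.04354, 2024.

\bibitem{ES} D.~Edidin and A.~Suresh, The generic crystallographic phase retrieval problem, arXiv:2307.06835, 2023.

\bibitem{BCE} R.~Balan, P.~Casazza and D.~Edidin, On signal reconstruction without phase, \emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{EGH} D.~Eisenbud, M.~Green and J.~Harris, Cayley--Bacharach theorems and conjectures, \emph{Bull. Amer. Math. Soc.} 33 (1996), 295--324.

\bibitem{Kailath} T.~Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.

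\end{thebibliography}

\appendix
\section{The proof of Lemma \ref{lem:half}}\label{app}

We show that polynomials of twice the degree in $z_1$ interpolate arbitrary data on $E$. The two tools, B\'ezout's elimination and the reduction of a polynomial matrix, are classical; see for example \cite{Kailath}.

\begin{proof}
Take a nonzero $f\in U'$. For each irreducible factor of $f$, its multiples in $U'$ form a proper subspace. A nonzero $g\in U'$ outside these finitely many subspaces is coprime to $f$. Let $\beta\le b_2-1$ be the larger of their degrees in $z_2$. After exchanging $f$ and $g$ if necessary, $\deg_{z_2}f=\beta$.

If $\beta=0$, then $f$ and $g$ are coprime polynomials in $z_1$ and have no common zero. Then $E=\emptyset$ and the claim is trivial. So let $\beta\ge1$, and let $\mathcal M$ be the space of all polynomials of degree less than $\beta$ in $z_2$.

\textbf{Step 1: $\mathcal M$ interpolates arbitrary data on $E$.} Since $f$ and $g$ are coprime, they do not both vanish identically on a line $z_1=s$. Each such line therefore contains at most $\beta$ points of $E$. We interpolate in $z_2$ on each line that meets $E$, and then interpolate the coefficients in $z_1$.

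\textbf{Step 2: relations of low degree.} For $j=1,\dots,\beta$ write
\[
f=z_2^jf_j+\tilde f_j,\qquad g=z_2^jg_j+\tilde g_j,
\]
where $\tilde f_j$ and $\tilde g_j$ have degree less than $j$ in $z_2$. Put
\[
h_j=fg_j-gf_j=\tilde f_jg_j-\tilde g_jf_j .
\]
The first expression shows that $h_j$ vanishes on $E$ and that $\deg_{z_1}h_j\le2b_1-2$. The second shows that $\deg_{z_2}h_j\le(j-1)+(\beta-j)$, so $h_j\in\mathcal M$.

The $h_j$ are linearly independent over $\C(z_1)$. To see this, suppose that $\sum_jc_jh_j=0$ with $c_j\in\C(z_1)$. Then
\[
f\sum_jc_jg_j=g\sum_jc_jf_j .
\]
By Gauss's lemma, $f$ and $g$ are coprime in $\C(z_1)[z_2]$, so $f$ divides $\sum_jc_jf_j$. This sum has degree less than $\beta$ in $z_2$, so it is zero. The $f_j$ have the distinct degrees $\beta-j$ in $z_2$, and hence all $c_j$ vanish.

\textbf{Step 3: reduction of the degree.} Consider all $\beta$-tuples in $\mathcal M$ that are independent over $\C(z_1)$, vanish on $E$, and have degrees $d_j\le2b_1-2$ in $z_1$. By Step 2 such tuples exist. Choose one, again written $h_1,\dots,h_\beta$, for which $\sum_jd_j$ is least. Let $\ell_j(z_2)$ be the coefficient of $z_1^{d_j}$ in $h_j$.

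Suppose that $\sum_jc_j\ell_j=0$ with $c_j\in\C$ not all zero. Among the indices with $c_j\ne0$, let $i$ have the largest $d_i$. Replacing $h_i$ by $\sum_{j:\,c_j\ne0}c_jz_1^{d_i-d_j}h_j$ preserves all the requirements and lowers $d_i$. This contradicts minimality. So $\ell_1,\dots,\ell_\beta$ form a basis of the polynomials in $z_2$ of degree less than $\beta$.

Now let $h\in\mathcal M$ have degree $s\ge2b_1$ in $z_1$. Subtracting a suitable combination of the polynomials $z_1^{s-d_j}h_j$ lowers this degree and does not change the values on $E$. Repeating this and using Step 1, we see that $\cP_{(2b_1,\beta)}$ interpolates arbitrary data on $E$.

\textbf{Step 4: conclusion.} Let $\rho$ be the rank of the evaluation map $\cP_{(b_1,b_2)}\to\C^E$. Since
\[
\cP_{(2b_1,\beta)}\subset\cP_{(b_1,b_2)}+z_1^{b_1}\cP_{(b_1,b_2)},
\]
Step 3 gives $|E|\le2\rho$. Therefore $\dim_\C U'=b_1b_2-\rho\le b_1b_2-\frac12|E|$.
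\end{proof}

\end{document}
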